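\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Slope Thresholds for Reflection at a Running Minimum Barrier and the Existence of Equilibrium Dividend Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the sharp slope bounds under which a barrier depending on the running minimum is an admissible singular control law. The state is a Brownian motion with constant drift, reflected downward at $b(M)$, where $M$ is its running minimum and $b$ is continuous and meets the diagonal at one point. A weak solution always exists and is unique in law. We prove that it is strong if the slope of $b$ is at most $1$, or if it is at least $-\ell$ for some $\ell<\ell^*$, where $\ell^*=0.2784\ldots$ solves $\log\ell+\ell+1=0$. Neither constant can be improved: for all $L>1$ and $\ell>\ell^*$, some barrier with slopes in $[-\ell,L]$ has no strong solution. We apply this to a dividend problem with positive drift, pseudo-exponential discounting and a positive Lipschitz weight on the running minimum. For every nonincreasing weight and all parameter values, there is exactly one equilibrium of barrier type. For some non-monotone weights arbitrarily close to a constant, there is none. Under exponential discounting, these weights give a dividend problem that has an optimal strategy in the weak formulation but, from large initial states, none adapted to the Brownian filtration.
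\end{abstract}

\section{Introduction}\label{sec:intr}
A singular control problem is usually solved in two stages. A free boundary is computed from a Hamilton--Jacobi--Bellman (abbr. HJB) equation, and the state is then reflected at that boundary. In the classical dividend problem the boundary is constant and the second stage is Skorokhod's lemma; see, e.g., \citet{JS}. Under time inconsistency, the second stage becomes part of the solution concept. In \citet{LLY}, equilibria are sought among control laws whose reflection problem has a unique strong solution.

\citet{FR} and \citet{DGMV} let the payoff depend on the running minimum $M$ of the controlled state. The boundary then has the form $x=b(m)$, and the reflected process moves its own boundary. \citet{DGLL} bring this feature into the time-inconsistent theory. They prove strong well-posedness by contraction when the Lipschitz constant of $b$ is less than one, allowing variable coefficients and dependence on the control and on time. They also construct an equilibrium in a dividend problem, provided that the weight on $M$ is constant above a small threshold and the discount parameters satisfy an inequality. They leave three questions open: well-posedness beyond the contractive range, existence of the equilibrium for the remaining parameters, and its uniqueness.

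These questions are linked through the corner at which the barrier meets the diagonal $x=m$. Every firm with a good enough history starts by paying down to this corner. From there, the surplus may travel between the barrier and its minimum infinitely often in an arbitrarily short time. The equilibrium barrier can be arbitrarily steep at the corner (Remark \ref{rem:steep}), so the contraction argument does not reach it.

The closest probabilistic results concern linear barriers, for which the problem is equivalent to perturbed reflected Brownian motion. \citet{LY} treat slopes in $(-1,1)$, and \citet{Davis} and \citet{CD} treat all slopes below $1$. Diffusion versions are studied by \citet{DZ} and \citet{BHO}, and \citet{Wang} adds a deterministic function of time to the boundary. In all of these works the dependence on the running extremum is linear. In the opposite direction, \citet{BB} show that planar Brownian motion with oblique reflection in a quadrant can fail to be a strong solution.

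Our contributions are threefold. Throughout, the coefficients are constant and the barrier depends only on $m$ and has at most one corner.

First, Theorem \ref{th:main} determines when a range of slopes $[-\ell,L]$ guarantees a strong solution. It does so if $L\le1$ or $\ell<\ell^*$, and it does not if $L>1$ and $\ell>\ell^*$. Only the borderline $\ell=\ell^*$, $L>1$ is left undecided. Each positive result needs only a one-sided bound, with no Lipschitz condition. The negative result shows that the general reflection problem of \citet{DGLL} is not strongly well posed, and that their constant one cannot be increased.

Second, Theorem \ref{th:eq} proves existence and uniqueness of the barrier equilibrium in their dividend problem for all parameter values and all nonincreasing positive Lipschitz weights. The case of exponential discounting and exponential weight is treated by \citet{FR}. \citet{CGLL} prove existence and uniqueness of barrier equilibria without a running minimum.

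Third, Theorem \ref{th:none} shows that the obstruction occurs in the dividend problem itself. A uniformly small Lipschitz change of a constant weight can leave the HJB system solvable and yet remove every barrier equilibrium or, under exponential discounting, the optimal strategy. Related phenomena are known in regular control. \citet{WZ} build problems without a strong optimal control from equations of the type found by \citet{Ts}, and \citet{CR} obtain an equation without a strong solution from a planar control problem. We know of no earlier example in singular control of a one-dimensional Brownian motion.

Three ideas in the proofs come from earlier work. Comparing two solutions between successive exchanges of their order goes back to \citet{CD}. One of our supermartingales is of the type introduced by \citet{AY}. The counterexample follows \citet{BB} in weighing the growth of a small perturbation against the growth of the spatial scale, and in letting the size of the perturbation depend on the future.

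Section \ref{sec:model} sets up the reflection problem and gives its weak theory. Section \ref{sec:main} proves the threshold theorem. Section \ref{sec:div} treats the dividend problem, and Section \ref{sec:concl} concludes. Auxiliary proofs are collected in Section \ref{sec:aux}.

\section{Model Setting}\label{sec:model}
Let $B$ be a one-dimensional Brownian motion on a filtered probability space $(\Omega,\F,\{\F_t\},\p)$ satisfying the usual conditions, and let $\mathbb F^B$ be its augmented natural filtration. Fix $\mu\in\R$ and $\sigma>0$. For $x\ge m$ and an adapted, nondecreasing, c\`adl\`ag control $D$ with $D_{0-}=0$, the state and its running minimum are
\[
X_t=x+\mu t+\sigma B_t-D_t,\qquad M_t=m\wedge\inf_{s\le t}X_s .
\]

\begin{definition}
A \emph{barrier} is a continuous function $b:(-\infty,m^*]\to\R$ such that $b(m^*)=m^*$, $b(m)>m$ for $m<m^*$, and $\liminf_{m\to-\infty}(b(m)-m)>0$. Its \emph{waiting region} is $W=\{(x,m):m<m^*,\ m\le x<b(m)\}$, and its \emph{corner} is $(m^*,m^*)$. Its \emph{slopes} are its difference quotients.
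\end{definition}

\begin{definition}\label{def:adm}
For $(x,m)\in\overline W$, a \emph{solution} of the Skorokhod reflection problem is a continuous control $D$ with $D_0=0$ such that
\[
X_t\le b(M_t)\quad\text{for all }t,\qquad \int_0^\infty 1_{\{X_t<b(M_t)\}}\,\d D_t=0 .
\]
A \emph{weak solution} is a solution on some filtered space. A \emph{strong solution} is one adapted to $\mathbb F^B$. The barrier is \emph{admissible} if, from every point of $\overline W$, a strong solution exists and pathwise uniqueness holds.
\end{definition}

From a state outside $\overline W$, the control generated by $b$ first jumps to $(b(m),m)$ if $m<m^*$, and to the corner if $m\ge m^*$. Definition \ref{def:adm} is then the solvability requirement in Definition 2 of \citet{DGLL}. Continuity of $D$ is no restriction, because a jump from $\overline W$ would land in $W$.

It is convenient to reverse the sign. Put $Y=m^*-X$, $S=m^*-M$, $w_t=-\mu t-\sigma B_t$, and
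\[
g(s)=m^*-b(m^*-s),\qquad R(s)=s-g(s),\qquad s\ge0 .
\]
Then $g$ has the same slopes as $b$, $R(0)=0$, and $R>0$ on $(0,\infty)$. The problem becomes
\begin{equation}\label{eq:SP}
Y_t=Y_0+w_t+D_t\ge g(S_t),\quad S_t=S_0\vee\max_{s\le t}Y_s,\quad \int_0^\infty 1_{\{Y_t>g(S_t)\}}\d D_t=0 .
\end{equation}
The \emph{drawdown} $Z=S-Y$ lies in $[0,R(S)]$, and the corner is $Y_0=S_0=0$. Away from the corner the problem is deterministic.

\begin{lemma}\label{lem:det}
If $S_0>0$, Eq. (\ref{eq:SP}) has a unique solution for every continuous $w$. It is a nonanticipative Borel function of the data. On a bounded time interval it passes between $\{Y=S\}$ and $\{Y=g(S)\}$ finitely often, so the interval splits into finitely many pieces on each of which $D$ or $S$ is constant.
\end{lemma}
\begin{proof}
See Subsection \ref{app:1}.
\end{proof}

A solution from the corner has $S_t\ge\max_{s\le t}w_s>0$ for $t>0$. By Lemma \ref{lem:det}, existence, uniqueness and adaptedness therefore depend only on $g$ near $0$ and on an arbitrarily short time interval. After a linear time change and a Girsanov change of measure on $[0,1]$, we may assume until the end of Section \ref{sec:main} that $w$ is a standard Brownian motion. We write $Y^u$ for the solution with $Y_0=S_0=u>0$.

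\begin{proposition}\label{prop:weak}
For every barrier, Eq. (\ref{eq:SP}) has a weak solution from the corner, and the joint law of $(Y,w)$ is unique. A strong solution exists if and only if pathwise uniqueness holds.
\end{proposition}
\begin{proof}
See Subsection \ref{app:1}.
\end{proof}

Let $\tau_s=\inf\{t:Y_t\ge s\}$ and $\tau_{s+}=\inf\{t:Y_t>s\}$. Let $H_s=\max_{[\tau_s,\tau_{s+}]}Z$ be the depth of the excursion below the maximum at level $s$. We call $s$ a \emph{contact level} if $H_s=R(s)$. The next lemma is a form of the drawdown formula of \citet{Leh}.

\begin{lemma}\label{lem:exc}
Let $T$ be a finite stopping time with $Y_T=S_T>0$. Given $\F_T$, the points $(s,H_s)$ with $s>S_T$ and $H_s>0$ form an $\{\F_{\tau_{s+}}\}$-Poisson point process with intensity $\d s\,n_s(\d h)$, where
\[
n_s([h,\infty))=h^{-1}1_{\{h\le R(s)\}},\qquad h>0 .
\]
In particular, the contact levels have intensity $\d s/R(s)$.
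\end{lemma}
\begin{proof}
See Subsection \ref{app:1}.
\end{proof}

\section{Strong Solvability of the Reflection Problem}\label{sec:main}
Let $\ell^*=0.2784\ldots$ be the root of $\log\ell+\ell+1=0$, that is, the value of the Lambert function at $1/e$.

\begin{theorem}[Slope Thresholds]\label{th:main}
(a) A barrier whose slopes near $m^*$ are at most $1$ is admissible.\\
(b) A barrier whose slopes near $m^*$ are at least $-\ell$, for some $\ell<\ell^*$, is admissible.\\
(c) For every $L>1$ and $\ell>\ell^*$, there is a barrier with slopes in $[-\ell,L]$ for which, from the corner, no strong solution exists and pathwise uniqueness fails.
\end{theorem}

The following heuristic, which the proof does not use, explains the constants. A contact at level $s$ multiplies an infinitesimal gap between two solutions by $p=g'(s)$. Contacts occur at rate $1/R$, and $(\log R)'=(1-p)/R$. Thus $\log(\mathrm{gap}/R)$ has drift $(\log|p|-1+p)/R$, which is nonpositive exactly when $p\le1$. Likewise $\log(\mathrm{gap}\cdot R)$ has drift $(\log|p|+1-p)/R$, which is nonpositive exactly when $p\ge-\ell^*$.

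\begin{proof}
\textbf{Part I. Phases.} For (a) and (b), we make $g$ constant outside a neighborhood of $0$, so that the slope bound holds on $[0,\infty)$. By Proposition \ref{prop:weak}, we only need pathwise uniqueness from the corner. Let $Y$ and $Y'$ be two solutions with the same $w$, and mark the quantities of the second by primes. It suffices to prove $S=S'$, since Skorokhod's lemma then gives $D=D'$.

A \emph{phase} starts at a stopping time $T>0$ at which, after relabeling, $Y_T=S_T\ge S'_T$. We call $Y$ the leader and $Y'$ the follower, and put
\[
\Delta=Y-Y',\qquad \Sigma=S-S',\qquad U=\inf\{t\ge T:Y'_t=S_t\}.
\]
The phase ends at $U$, and $\Sigma\ge0$ throughout it. If $U<\infty$, then $Y'_U=S'_U=S_U$. If moreover $\Delta_U=0$, the solutions coincide from then on. Otherwise a new phase starts at $U$ with the roles exchanged. In that case $\Delta$ has changed sign, so the follower has passed from its barrier to its maximum. By Lemma \ref{lem:det}, phases do not accumulate. The first phase starts at $T_\epsilon=\inf\{t:S_t\vee S'_t=\epsilon\}$, and $T_\epsilon\downarrow0$ as $\epsilon\downarrow0$. Expectations within a phase are conditional on $\F_T$.

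\medskip
\textbf{Part II. Proof of (a).} Here $R$ is nondecreasing.

\textbf{Step 1.} We show that $\Delta\vee\Sigma$ is nonincreasing on any time interval on which $\Sigma\ge0$. By Lemma \ref{lem:det} and continuity, we may assume that $D$ or $S$ is constant on the interval. Let $k$ be the initial value of $\Delta\vee\Sigma$.

If $D$ is constant, then $\Delta\le k$. Hence $Y\le S'+k$, and so $\Sigma\le k$. If $S$ is constant, then $\Sigma\le k$. Moreover, $\Delta$ increases only when $Y=g(S)$, and at such times $\Delta\le g(S)-g(S')\le\Sigma\le k$. This proves the claim.

When $S=S'$ we have $\Delta\vee\Sigma\le R(S')$. Applying the claim from the last such time before $T_\epsilon$ gives
\begin{equation}\label{eq:apriori}
\Delta_{T_\epsilon}\le R(S'_{T_\epsilon})\le R(\epsilon).
\end{equation}

\textbf{Step 2.} Consider one phase, and put
\[
d_0=\Delta_T,\quad R_0=R(S'_T),\quad d_1=-\Delta_U,\quad R_1=R(S_U),
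\]
with $d_1=0$ and $R_1=\infty$ if $U=\infty$. As $\Sigma_T\le\Delta_T$, Step 1 gives $\Sigma\le d_0$ during the phase. Write $\tilde R(s)=R(s\vee S'_T)$.

Suppose $d_1>0$ and let $s=S_U$. At the start of the leader's excursion at level $s$ we have $\Delta\ge0$. Let $t$ be the first later time at which $\Delta_t=-d_1$. The follower is being pushed at $t$, so $Y'_t=g(S'_t)$. Therefore
\[
H_s\ge s-Y_t=s-g(S'_t)+d_1\ge R(S'_t)+d_1\ge\tilde R(s-d_0)+d_1 .
\]
It follows that
\[
d_1R_1^{-1/4}\le\sum_{S_T\le s\le S_U}R(s)^{-1/4}\big(H_s-\tilde R(s-d_0)\big)^+ .
\]
The indicator of $\{s\le S_U\}=\{\tau_s\le U\}$ is predictable in $s$. Using Lemma \ref{lem:exc}, the compensation formula and $\log x\le4(x^{1/4}-1)$, we obtain
\begin{align*}
\E\big[d_1R_1^{-1/4}\big]&\le\E\int_{S_T}^{S_U}R(s)^{-1/4}\log\frac{R(s)}{\tilde R(s-d_0)}\,\d s\\
&\le4\,\E\int_{S_T}^{S_U}\big(\tilde R(s-d_0)^{-1/4}-\tilde R(s)^{-1/4}\big)\d s
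\le4d_0\big(R_0^{-1/4}-y\big),
\end{align*}
where $y=\E[R_1^{-1/4}]$ and the last integral telescopes. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:superA}
\E\big[d_1^{1/2}R_1^{-1/4}\big]\le\big(4d_0(R_0^{-1/4}-y)\,y\big)^{1/2}\le d_0^{1/2}R_0^{-1/4}.
\end{equation}

\textbf{Step 3.} Let $d_k$ and $R_k$ be the initial values for phase number $k\ge0$. By Eqs. (\ref{eq:apriori}) and (\ref{eq:superA}), $\xi_k=d_k^{1/2}R_k^{-1/4}$ is a nonnegative supermartingale with $\xi_0\le R(\epsilon)^{1/4}$. Hence $\sup_k\xi_k\le R(\epsilon)^{1/8}$ with probability at least $1-R(\epsilon)^{1/8}$. On this event, at any time $t$ in phase $k$,
\[
|S_t-S'_t|\le d_k=\xi_k^2R_k^{1/2}\le R(\epsilon)^{1/4}R(S_t)^{1/2}.
\]
Letting $\epsilon\downarrow0$ proves (a).

\medskip
\textbf{Part III. Proof of (b).} We may assume $0<\ell<\ell^*$. The function $g$ is locally of bounded variation, and
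\begin{equation}\label{eq:Rlow}
R(s-x)\ge R(s)-(1+\ell)x,\qquad 0\le x\le s .
\end{equation}
As $\log\ell+\ell+1<0$, we can fix $\theta\in(0,1/6)$ such that
\[
\kappa:=\frac{\ell^\theta}{1-\theta-\theta\ell}<1 .
\]

\textbf{Step 1.} Let $G(s)=\int_0^sR(u)\,\d u$ and
\[
N=G(S)-\int_0^Z(R(S)-z)\,\d z=\int_0^SR\,\d g+\tfrac12(Y-g(S))^2 .
\]
We have $Y-g(S)=R(S)$ when $S$ increases, and $Y-g(S)=0$ when $D$ increases. It\^o's formula therefore gives $\d N=(Y-g(S))\,\d w+\frac12\d t$. Hence $Q=N-N'$ is a local martingale.

Consider a phase with $\Delta_T>0$, and put $A=G(S)-G(S')\ge0$. We have $N\le G(S)$, with equality exactly when $Z=0$. Thus $Q\ge A$ whenever $Y=S$, and $Q_T>0$. Define
\[
\bar A_t=Q_T\vee\max_{T\le u\le t}A_u,\qquad \Phi=(1-\theta)\bar A^\theta+\theta\bar A^{\theta-1}Q .
\]
Then $\Phi_T=Q_T^\theta$ and
\[
\d\Phi=\theta\bar A^{\theta-1}\d Q+\theta(1-\theta)\bar A^{\theta-2}(\bar A-Q)\,\d\bar A .
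\]
The process $\bar A$ increases only when $A=\bar A$ and $Y=S$, and then $Q\ge\bar A$. So $\Phi$ is a local supermartingale during the phase.

\textbf{Step 2.} We show that $Q\ge-2\bar A$. Fix a time $t$ in the phase, and write $s=S_t$ and $r=R(s)$. Let $v$ be the value of $\Sigma$ at the last time up to $t$ at which $Y=S$. By Eq. (\ref{eq:Rlow}),
\[
\bar A_t\ge\int_0^v(r-2x)^+\d x,\qquad R(S'_t)\ge r-2v .
\]
Since that time, $Y'-Y$ has increased only when $Y'=g(S')$, and then $Y'-Y\le g(S')-g(s)\le v$. Hence $Y'_t-Y_t\le v$ and $Z'_t\ge Z_t-2v$. Consequently,
\[
Q_t\ge-\int_0^{Z_t}(r-z)\,\d z+\int_0^{(Z_t-2v)^+}(r-2v-z)\,\d z
=-\int_0^{Z_t\wedge2v}(r-z)\,\d z\ge-2\bar A_t .
\]
Thus $\Phi\ge(1-3\theta)\bar A^\theta\ge A^\theta/2$, and $\Phi$ is a nonnegative supermartingale. We obtain
\begin{equation}\label{eq:phi}
\E[\Phi_U;U<\infty]\le Q_T^\theta,\qquad \p\Big(\sup_{[T,U)}A>a\Big)\le2a^{-\theta}Q_T^\theta\quad(a>0).
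\end{equation}

\textbf{Step 3.} We prove that
\begin{equation}\label{eq:contr}
\E\big[|Q_U|^\theta;U<\infty\big]\le\kappa Q_T^\theta .
\end{equation}
Let $\alpha=\inf\{t\in[T,U):\Delta_t<0\}$. On $\{\alpha<\infty\}$, write $s=S_\alpha$ and $r=R(s)$. At time $\alpha$ we have $Y=Y'=g(S')\ge g(s)$. The inequality is strict, since otherwise both solutions would be reflected at the same level, and would coincide, for a short time. In particular, $S'_\alpha<s$.

Let $\alpha'$ be the first time after $\alpha$ at which $Y'\in\{g(s),s\}$. We call $[\alpha,\alpha']$ an \emph{episode}. During it $Y\le Y'$, so $S$ and $\bar A$ are constant. On $\mathcal C=\{Y'_{\alpha'}=s\}$, the phase ends at $\alpha'$. Off $\mathcal C$ we have $\Delta_{\alpha'}=0$, and we define the next episode in the same way, starting from $\alpha'$. In each episode the follower passes from its barrier to its maximum, so episodes do not accumulate. If $U<\infty$ and $Q_U\ne0$, then $U$ is the end of an episode in which $\mathcal C$ occurs.

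Fix an episode and condition on $\F_\alpha$. The follower returns to its maximum before $\alpha'$, and Lemma \ref{lem:exc} applies to it from that time. The event $\mathcal C$ says that $H'_u<u-g(s)$ for all $u\in(S'_\alpha,s)$. On $\mathcal C$, put $d_1=-\Delta_{\alpha'}\ge0$. Then $Q_{\alpha'}=-\int_0^{d_1}(r-y)\,\d y$.

Fix $y>0$ and suppose that $\mathcal C$ occurs with $d_1>y$. Let $t$ be the last time in the episode at which $Y'-Y=y$. The follower is pushed immediately after $t$, so $g(S'_t)=Y'_t\ge g(s)+y$. Hence
\[
\hat s=\max\{u\in[S'_\alpha,s]:g(u)\ge g(s)+y\}
\]
exists, and $S'_t\le\hat s$. Note that $\hat s$ is $\F_\alpha$-measurable and $g(\hat s)=g(s)+y$. The slope bound gives $\hat s+y/\ell\le s$, so $y\le\ell\Sigma_\alpha$. It also gives
\begin{equation}\label{eq:window}
g(s)<g(u)<g(s)+y\qquad\text{for }u\in I:=(\hat s,\hat s+y/\ell).
\end{equation}
After $t$ the follower stays above $g(s)+y$. Hence the event
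\[
\mathcal E=\{H'_u<u-g(s)-y\text{ for all }u\in I\}
\]
occurs.

By the first inequality in Eq. (\ref{eq:window}), no excursion at a level in $I$ can reach $g(s)$. So $\mathcal C$ and $\mathcal E$ depend on disjoint sets of levels and are independent. By the second inequality and Lemma \ref{lem:exc},
\[
\p(\mathcal E)=\exp\Big(-\int_I\frac{\d u}{u-g(s)-y}\Big)
=1-\frac{y/\ell}{\hat s+y/\ell-g(s)-y}\le\frac{r-y-y/\ell}{r-y}.
\]
By Eq. (\ref{eq:Rlow}), the last numerator is at most $R(s-y/\ell)$. Therefore
\[
\E\big[|Q_{\alpha'}|\,\big|\,\mathcal C\big]=\int_0^r(r-y)\,\p(d_1>y\mid\mathcal C)\,\d y
\le\int_0^{\ell\Sigma_\alpha}R(s-y/\ell)\,\d y=\ell A_\alpha\le\ell\bar A_\alpha .
\]
Jensen's inequality and the definition of $\Phi$ give
\[
\E\big[|Q_{\alpha'}|^\theta\,\big|\,\mathcal C\big]\le\ell^\theta\bar A_\alpha^\theta
=\kappa(1-\theta-\theta\ell)\bar A_\alpha^\theta\le\kappa\,\E[\Phi_{\alpha'}\mid\mathcal C].
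\]
Summing over the episodes and using $\Phi\ge0$ and Eq. (\ref{eq:phi}) proves Eq. (\ref{eq:contr}).

\textbf{Step 4.} The initial value of $Q$ in the next phase is $|Q_U|$. In the first phase it is at most $n_\epsilon=G(\epsilon)+\frac12\max_{[0,\epsilon]}R^2$. Summing Eq. (\ref{eq:phi}) over the phases and using Eq. (\ref{eq:contr}), we get
\[
\p\Big(\sup_{t\ge T_\epsilon}|G(S_t)-G(S'_t)|>a\Big)\le\frac{2n_\epsilon^\theta}{(1-\kappa)a^\theta}.
\]
The right side tends to $0$ with $\epsilon$, and $G$ is strictly increasing. This proves (b).

\medskip
\textbf{Part IV. Proof of (c).}

\textbf{Step 1.} We construct the barrier. As $\ell>\ell^*$, there is $\zeta\in(0,L-1]$ with
\[
\frac{\log\ell}{1+\ell}+\frac{\log(1+\zeta)}{\zeta}>0 .
\]
Let $\Lambda>2$. On $[1,2]$, let $R$ rise from $a$ to $\Lambda a$ with slope $1+\ell$, and then fall to $2a$ with slope $-\zeta$. Here $a$ is fixed by $a\big(\frac{\Lambda-1}{1+\ell}+\frac{\Lambda-2}{\zeta}\big)=1$. Extend $R$ by $R(2s)=2R(s)$. Then $g'\in\{-\ell,1+\zeta\}$, and $g$ has two kinks in each interval $[2^j,2^{j+1})$, one of them at $2^j$. We take $\Lambda$ so large that
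\begin{equation}\label{eq:chi}
\chi:=\int_1^2\frac{\log|g'|}{R}\,\d s=\frac{\log\ell}{1+\ell}\log\Lambda+\frac{\log(1+\zeta)}{\zeta}\log\frac\Lambda2>\log2 .
\end{equation}
Fix $\nu>0$ with $1+\nu<\chi/\log2$. Fix $K\ge2$ with $|R'|\le K$ and $s/K\le R(s)\le Ks$.

For a Poisson process of intensity $\d s/R(s)$, let $\Pi(x)$ be the product of $|g'|$ over its points in $(x,1]$. The dyadic intervals make independent, identically distributed contributions to $\log\Pi$, with mean $\chi$. By the strong law of large numbers, $\log\Pi(x)/\log(1/x)\to\chi/\log2$ almost surely as $x\downarrow0$.

From now on let $u\le1/2$, let $u_0=u$, and let $u_1<u_2<\cdots$ be the contact levels of $Y=Y^u$. Form $\Pi$ from these levels. By Lemma \ref{lem:exc}, there is $K_1$, independent of $u$, such that with probability at least $3/4$
\begin{equation}\label{eq:expand}
\Pi(x)\ge K_1^{-1}x^{-1-\nu}\qquad\text{for all }x\in[u,1].
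\end{equation}

\textbf{Step 2.} We describe the effect of one contact on a nearby solution. Let $\eta(s)=\eta_0s^{1+\nu}$, where $\eta_0$ is so small that $\eta\le R/(10K)$ on $[0,3]$. Put $t_0=0$. \emph{Round} $k$ consists of the following four successive stopping times.
\begin{itemize}
\item $t_k^1$ is the first time after $t_{k-1}$ at which $Y-g(S)\le\eta(S)$. Put $v_k=S_{t_k^1}$, $\eta_k=\eta(v_k)$ and $r_k=R(v_k)$.
\item $t_k^2$ is the first later time at which $w=w_{t_k^1}-2\eta_k$.
\item $t_k^3$ is the first later time at which $Z\le\eta_k$.
\item $t_k$ is the first later time at which $w=w_{t_k^3}+2\eta_k$.
\end{itemize}
The round is \emph{regular} if
\begin{equation}\label{eq:regular}
w<w_{t_k^1}+r_k/4\ \text{ on }[t_k^1,t_k^2],\qquad w>w_{t_k^3}-r_k/4\ \text{ on }[t_k^3,t_k].
\end{equation}

Suppose that $Y=S$ at $t_{k-1}$. Let $Y'$ solve the deterministic problem with $Y'=S'=Y+e$ at $t_{k-1}$, where $K|e|\le\eta(S_{t_{k-1}})$. On $[t_{k-1},t_k^1]$ we have
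\[
Y+e-g(S+e)\ge Y-g(S)-K|e|\ge0,
\]
so $Y'=Y+e$ there and neither solution is pushed.

Suppose further that $v_k\le2$ and the round is regular. At $t_k^1$, both solutions are at height at most $2\eta_k$ above their barriers, and $|R(S')-r_k|\le\eta_k$. Until $t_k^2$ the heights stay below $2\eta_k+r_k/4$, so the maxima do not move. At $t_k^2$ both heights are $0$, and in particular $v_k$ is a contact level. Until $t_k^3$ the heights are equal and at most $r_k-\eta_k$, so the maxima still do not move. At $t_k^3$ both drawdowns are at most $2\eta_k$. Until $t_k$ they stay below $2\eta_k+r_k/4$, while $R(S)$ and $R(S')$ stay above $r_k-(1+2K)\eta_k$, so there is no contact. Hence, at time $t_k$,
\begin{equation}\label{eq:round}
Y=S=v_k+\eta_k,\qquad Y'=S'=Y+g(v_k+e)-g(v_k).
\end{equation}
In particular, $v_k=u_k$ as long as the rounds are regular and $v_k\le2$.

By the gambler's ruin formula, each condition in Eq. (\ref{eq:regular}) fails with conditional probability at most $q(v_k)$, where $q=8\eta/R\le1/2$ on $(0,2]$. Let $\mathcal G_k$ be the event that the earlier rounds are regular and $v_k\le2$. Given $\mathcal G_k$ and $v_k$, the first condition holds with probability at least $1/2$, and then $v_k=u_k$. So the probability that some round with $v_k\le2$ is irregular is at most
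\[
2\sum_k\E[q(v_k);\mathcal G_k]\le4\,\E\sum_{k\ge1:\,u_k\le2}q(u_k)\le32\int_0^2\frac{\eta(s)}{R(s)^2}\,\d s=O(\eta_0).
\]
Similarly, by Lemma \ref{lem:exc}, the probability that some contact level $s\le2$ lies within $2\eta(s)$ of a kink is $O(\eta_0\sum_{j\ge0}2^{-j\nu})=O(\eta_0)$. Both bounds are uniform in $u$. We fix $\eta_0$ so that their sum is at most $1/4$.

Call $u$ \emph{good} for $w$ if neither of these two events occurs and Eq. (\ref{eq:expand}) holds. Each $u\le1/2$ is good with probability at least $1/2$.

\textbf{Step 3.} Let $F(u)=1-w_{\tau_1}$, where $\tau_1$ is computed for $Y^u$, and put $\lambda=\eta_0/(KK_1)$. We claim that if $u$ is good, then $F$ is affine with slope $\pm\Pi(u)$ on
\[
J_u=\big(u-\lambda/\Pi(u),\,u+\lambda/\Pi(u)\big)\subset(u/2,3u/2).
\]
Let $|e_0|<\lambda/\Pi(u)$, and let $n$ be the number of contact levels in $(u,1]$. For $k\le n$ put $e_k=e_0\prod_{j=1}^kg'(u_j)$. By Eq. (\ref{eq:expand}),
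\[
K|e_k|\le K\lambda/\Pi(u_k)\le\eta(u_k),\qquad0\le k\le n .
\]
The case $k=0$ gives the stated inclusion. No kink lies between $u_k$ and $u_k+e_{k-1}$. So Eq. (\ref{eq:round}) and induction show that $Y^{u+e_0}=Y^u+e_n$ on $[t_n,t_{n+1}^1]$, where neither solution is pushed.

Because $1$ is a kink, both solutions stay below $1$ up to $t_n$. Also $v_{n+1}>1+2\eta(1)$, since $v_{n+1}$ either exceeds $2$ or is a contact level above $1$. Hence both solutions first reach $1$ in $[t_n,t_{n+1}^1]$. On that interval $Y^u-w=F(u)$ and $Y^{u+e_0}-w=F(u+e_0)$. Thus $F(u+e_0)=F(u)+e_n$, as claimed.

\textbf{Step 4.} Suppose that a strong solution from the corner exists. For this solution, $1-w_{\tau_1}=f(w)$ for a Borel function $f$. By Lemma \ref{lem:det}, the pair $(F(u),w)$ has the law of
\[
\big(1-w_{\tau_1}+w_{\tau_u},\ w_{\tau_u+\cdot}-w_{\tau_u}\big),
\]
computed for the strong solution. This converges almost surely to $(f(w),w)$ as $u\downarrow0$. Approximating $f$ in Wiener measure by continuous functions, we conclude that $F(u)\to f(w)$ in probability.

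Now fix $w$ and $\epsilon\le1/4$. Let $\mathcal U$ be the set of good $u\in[\epsilon,2\epsilon]$ with $|F(u)-f(w)|<\lambda/24$. By Step 3, $F$ maps each $J_u$, $u\in\mathcal U$, affinely onto an interval of length $2\lambda$. So $\mathcal U$ occupies at most $1/24$ of $J_u$. Any compact subset of $\mathcal U$ is covered by finitely many of the intervals $J_u\subset[0,3\epsilon]$, and we may choose them so that no point lies in more than two. Their total length is at most $6\epsilon$. Hence $\mathcal U$ has Lebesgue measure at most $\epsilon/4$. By Fubini's theorem,
\[
\frac1\epsilon\int_\epsilon^{2\epsilon}\p\big(|F(u)-f(w)|\ge\lambda/24\big)\,\d u\ge\frac12-\frac14 .
\]
This contradicts the convergence in probability. So no strong solution exists, and pathwise uniqueness fails by Proposition \ref{prop:weak}.
\end{proof}

\begin{remark}
Parts (a) and (b) together cover every barrier that is monotone, convex, concave or continuously differentiable on some interval $[m^*-\epsilon,m^*]$. For an explicit counterexample, take $\ell=\zeta=1$ and $\Lambda=6$. The slopes are $-1$ and $2$, and $\chi=\log2\cdot\log3>\log2$. The waiting region is connected, so the failure has a different cause from the geometric one discussed in Remark 2 of \citet{DGLL}.
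\end{remark}

\section{A Dividend Problem with a Running Minimum}\label{sec:div}
We now take $\mu>0$, $0\le m\le x$, and the ruin time $\tau=\inf\{t:X_t=0\}$. A \emph{strategy} is an $\mathbb F^B$-adapted control that does not make $X$ negative up to $\tau$. All processes and integrals are stopped at $\tau$. The payoff is
\[
J(x,m;D)=\E\int_{[0,\tau]}\beta(t)\,c(M_t)\diamond\d D_t,\qquad
\beta(t)=\rho e^{-\delta t}+(1-\rho)e^{-(\delta+\gamma)t}.
\]
Here $\rho\in(0,1)$, $\delta>0$ and $\gamma\ge0$, and the \emph{weight} $c:[0,\infty)\to(0,\infty)$ is Lipschitz. Exponential discounting is the case $\gamma=0$. The symbol $\diamond$ denotes the integral of \citet{FR}. It is the Stieltjes integral against the continuous part of $D$, and at a jump it integrates along the path $(X_{t-}-u,\,M_{t-}\wedge(X_{t-}-u))$, $0\le u\le D_t-D_{t-}$. \citet{DGLL} take $c(m)=e^{-q(m\wedge\overline m)}$.

In this section a barrier has $m^*>0$ and is constant on $(-\infty,0]$. We also allow $m^*=\infty$, which means that $b(m)>m$ for all $m$.

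\begin{definition}\label{def:eq}
Let $b$ be admissible, and let $\hat D$ be the control that it generates. For a strategy $L$ and $h>0$, let $D^h$ follow $L$ on $[0,h)$ and be generated by $b$ afterwards. We call $b$ a \emph{barrier equilibrium} if, for all $(x,m)$ and $L$,
\[
\limsup_{h\downarrow0}\frac{J(x,m;D^h)-J(x,m;\hat D)}{h}\le0 .
\]
\end{definition}

Definition 3 of \citet{DGLL} tests only strategies with $L_{h-}-L_0=O(h)$. The results below hold for both definitions, because we prove sufficiency for all $L$ and use only constant $L$ for necessity.

\subsection{Characterization of Barrier Equilibria}
After rescaling time, we may assume $\sigma^2=2$. Write $\beta(t)=\sum_{i=1}^2\pi_ie^{-r_it}$ with $r_1\le r_2$. A bar denotes the average over $i$, as in $\bar a=\pi_1a_1+\pi_2a_2$. Define $C_i$ and $\psi_i$ by
\[
C_i''=\mu C_i'+r_iC_i,\quad C_i(0)=1,\quad C_i'(0)=0,\qquad\psi_i=C_i'/C_i .
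\]
Then $\psi_i'=r_i+\mu\psi_i-\psi_i^2>0$ on $[0,\infty)$, $\psi_i(0)=0$, and $\psi_i(\infty)>\mu$. So there is a unique $b_0>0$ with $\bar\psi(b_0)=\mu$. The comparison principle for the equations of $\psi_i$, $\psi_i/r_i$ and $C_i'/r_i$ gives, on $[0,\infty)$,
\begin{equation}\label{eq:compare}
\psi_1\le\psi_2,\qquad\psi_1/r_1\ge\psi_2/r_2,\qquad C_1'/r_1\le C_2'/r_2 .
\end{equation}

Given a barrier, put $z=b(m)-m$, and let $k_i$ solve the linear equation
\begin{equation}\label{eq:k}
k_i'=c\,C_i(z)\psi_i'(z)/r_i-\psi_i(z)k_i,\qquad k_i(0)=0 .
\end{equation}
Then $k_i(m)>0$ for $m>0$. Define the following functions of $m$:
\begin{equation}\label{eq:eap}
e_i=\frac{r_ik_i}{c\,C_i(z)},\quad a_i=e_i+\psi_i(z)-\mu,\quad
p_i=r_i-\psi_i(z)a_i=\psi_i'(z)-\psi_i(z)e_i .
\end{equation}
On $\overline W$, with $y=b(m)-x$, set
\[
v_i(x,m)=\frac{c(m)}{r_i}C_i(y)\big(\mu+a_i-\psi_i(y)\big),\quad\text{so that}\quad
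\partial_xv_i=\frac{c(m)}{r_i}C_i(y)\big(r_i-a_i\psi_i(y)\big).
\]
Outside $\overline W$, extend $v_i$ by $\partial_xv_i=c(m)$, and by $v_i(m,m)=k_i(m^*)+\int_{m^*}^mc$ for $m>m^*$.

Then $\partial_xv_i$ is continuous, and $v_i(m,m)=k_i(m)$ for $m\le m^*$. Eq. (\ref{eq:k}) says that $\frac{\d}{\d m}v_i(m,m)=\partial_xv_i(m,m)$. The function
\[
\Gamma_i=\partial_{xx}v_i+\mu\partial_xv_i-r_iv_i
\]
vanishes in $W$ and equals $\mu c-r_iv_i$ outside $\overline W$. Put $V=\bar v$. We have $V_{xx}(b(m)-,m)=c\bar a$, so $\bar a=0$ is the smooth fit condition.

\begin{lemma}\label{lem:ito}
For any control $L$, on any filtered space, that does not make $X$ negative, the process
\[
e^{-r_it}v_i(X_t,M_t)-\int_0^te^{-r_is}\Gamma_i\,\d s+\int_{[0,t]}e^{-r_is}\partial_xv_i\diamond\d L_s,
\]
stopped at $\tau$, is a martingale with initial value $v_i(x,m)$. The state spends zero time on the graph of $b$.
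\end{lemma}
\begin{proof}
See Subsection \ref{app:2}.
\end{proof}

It follows that every weak solution $\hat D$ of the reflection problem satisfies $v_i=\E\int e^{-r_it}c\diamond\d\hat D_t$, and hence has payoff $V$. If $b$ is admissible, it also follows that
\begin{align}
J(x,m;D^h)-V(x,m)={}&\E\int_0^h\sum_i\pi_ie^{-r_it}\Gamma_i\,\d t\notag\\
&+\E\int_{[0,h)}\sum_i\pi_ie^{-r_it}(c-\partial_xv_i)\diamond\d L_t .\label{eq:dev}
\end{align}

\begin{proposition}\label{prop:crit}
Let $b$ be a barrier with $m^*<\infty$. Assume that $c$ is nonincreasing on $[m^*,\infty)$ and that
\begin{equation}\label{eq:crit}
\bar a=0,\qquad\bar p>0,\qquad p_2\ge0\qquad\text{on }[0,m^*].
\end{equation}
(a) We have $V_x>c$ in $W$ and $\bar\Gamma<0$ outside $\overline W$.\\
(b) If $b$ is admissible, it is a barrier equilibrium.\\
(c) No other barrier is a barrier equilibrium.
\end{proposition}
\begin{proof}
(a) Fix $m<m^*$, and let $\varphi(y)=V_x(b(m)-y,m)/c(m)$ for $0\le y\le z$. Then $\varphi(0)=1$ and $\varphi'(0)=-\bar a=0$. For $0<y\le z$, put $\theta_i=\psi_i(y)/\psi_i(z)\in(0,1]$. We have $r_i-a_i\psi_i(y)=(1-\theta_i)r_i+\theta_ip_i\ge\theta_ip_i$. Hence, by Eq. (\ref{eq:compare}) and $p_2\ge0$,
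\[
\varphi''-\mu\varphi'=\sum_i\pi_iC_i(y)\big(r_i-a_i\psi_i(y)\big)
\ge\sum_i\pi_ip_i\frac{C_i'(y)}{\psi_i(z)}\ge\bar p\,\frac{C_1'(y)}{\psi_1(z)}>0 .
\]
So $\varphi>1$ on $(0,z]$.

On the graph of $b$, including the corner, $\sum_i\pi_ir_iv_i=c(\mu+\bar a)=\mu c$. Outside $\overline W$, each $v_i$ is strictly larger than at the point to which the initial jump leads, and $c$ is no larger. Hence $\bar\Gamma<0$.

(b) By (a), for some constant $K$, the two integrands in Eq. (\ref{eq:dev}) are at most $Kt(1+X_t)$ and $Kt$. So the right side is at most $O(h^2)+Kh\,\E[L_{h-}-L_0]$. As $L_t\le x+\max_{s\le t}(\mu s+\sigma B_s)$, right-continuity and dominated convergence show that this is $o(h)$.

(c) We first show that any barrier equilibrium satisfies $\bar a=0$ below its corner. Let $m>0$ be such a level. Using a small constant $L$ in Eq. (\ref{eq:dev}) and letting $h\downarrow0$ gives $V_x\ge c$ on $(m,b(m))$. Since $V_x=c$ at $b(m)$, we get $\bar a\le0$. Using $L\equiv0$ at $x>b(m)$ gives $\bar\Gamma(x,m)\le0$. Letting $x\downarrow b(m)$, we get $\bar a\ge0$.

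The condition $\bar a=0$ reads
\begin{equation}\label{eq:fit}
\sum_i\pi_i\Big(\psi_i(z)+\frac{r_ik_i}{c\,C_i(z)}\Big)=\mu .
\end{equation}
At $m=0$ it forces $z=b_0$. Suppose that a barrier equilibrium agrees with $b$ on $[0,m_1]$, where $0\le m_1<m^*$. At $m_1$, the $z$-derivative of the left side of Eq. (\ref{eq:fit}) is $\bar p>0$. By the implicit function theorem and continuity, near $m_1$ both barriers have $z$ equal to the same smooth function of $(k_1/c,k_2/c)$. Eq. (\ref{eq:k}) then becomes a closed system with a locally Lipschitz right side, so the barriers agree beyond $m_1$. Hence they agree on $[0,m^*]$ and have the same corner.
\end{proof}

\subsection{Existence and Uniqueness for Nonincreasing Weights}
\begin{theorem}\label{th:eq}
Let $c$ be positive, Lipschitz and nonincreasing. For all $\mu,\sigma,\delta>0$, $\gamma\ge0$ and $\rho\in(0,1)$, there is exactly one barrier equilibrium. It is Lipschitz and nonincreasing, with $b(0)=b_0$ and $m^*\le b_0$.
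\end{theorem}
\begin{proof}
Put $q=-c'/c\ge0$, which is bounded on $[0,b_0]$. Regard $\psi_i=\psi_i(z)$, $a_i$ and $p_i$ as functions of $(z,e_1,e_2)$ through Eq. (\ref{eq:eap}). Consider the system
\begin{equation}\label{eq:ode}
z'=-\omega,\qquad e_i'=p_i+qe_i+\omega\psi_ie_i,\qquad\omega:=1+q\bar e/\bar p,
\end{equation}
with $z(0)=b_0$ and $e_i(0)=0$. Initially $\bar p=\bar\psi'(b_0)>0$. Take the absolutely continuous solution on the maximal interval on which $z>0$ and $\bar p>0$.

\textbf{Step 1.} The functions $k_i=cC_i(z)e_i/r_i$ solve Eq. (\ref{eq:k}). Hence $e_i>0$ for $m>0$, and $\omega\ge1$. Put
\[
u_i=(\omega-1)p_i-qe_i,\qquad\Theta=p_2e_1-p_1e_2 .
\]
The definition of $\omega$ gives
\begin{equation}\label{eq:u}
u_1=-q\pi_2\Theta/\bar p,\qquad u_2=q\pi_1\Theta/\bar p,\qquad\bar u=0 .
\end{equation}
We differentiate Eq. (\ref{eq:eap}), using the identity $\psi_i'(z)a_i=(\psi_i-\mu)p_i+r_ie_i$. This yields
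\begin{equation}\label{eq:deriv}
e_i'=\omega(p_i+\psi_ie_i)-u_i,\quad a_i'=-u_i,\quad
p_i'=\omega\big((\psi_i-\mu)p_i+r_ie_i\big)+\psi_iu_i .
\end{equation}
Thus $\bar a\equiv\bar a(0)=0$, and $\bar e=\mu-\bar\psi\le\mu$.

\textbf{Step 2.} By Eq. (\ref{eq:deriv}),
\[
\Theta'=\omega(r_2-r_1)e_1e_2+\omega(\psi_1+\psi_2-\mu)\Theta+(\psi_2e_1+p_1)u_2-(\psi_1e_2+p_2)u_1 .
\]
In view of Eq. (\ref{eq:u}), this is a linear equation for $\Theta$ with a locally bounded coefficient and a nonnegative source. As $\Theta(0)=0$, we have $\Theta\ge0$. Hence $u_2\ge0$. Moreover, $\bar e\,p_2=\bar p\,e_2+\pi_1\Theta$ shows that $p_2\ge0$.

\textbf{Step 3.} By Step 2 and Eq. (\ref{eq:compare}),
\[
\sum_i\pi_i\psi_ip_i=\psi_1\bar p+\pi_2(\psi_2-\psi_1)p_2\ge0,\qquad
\sum_i\pi_i\psi_iu_i=\pi_2(\psi_2-\psi_1)u_2\ge0 .
\]
Eq. (\ref{eq:deriv}) then gives $\bar p'\ge-\omega\mu\bar p=\mu z'\bar p$. Therefore $\bar p\ge\bar p(0)e^{-\mu b_0}$.

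The solution thus stays in a compact subset of $\{\bar p>0\}$, and $z'\le-1$. So it continues until $z$ reaches $0$, at some $m^*\le b_0$. The function $b(m)=m+z(m)$ is a barrier satisfying Eq. (\ref{eq:crit}). Its derivative $b'=-q\bar e/\bar p$ is bounded and nonpositive, so $b$ is admissible by Theorem \ref{th:main}(a). Proposition \ref{prop:crit} completes the proof.
\end{proof}

\begin{remark}\label{rem:steep}
At the corner, $\bar e=\mu$ and $\bar p=\bar r$. For $c(m)=e^{-qm}$ this gives, in the original units,
\[
b'(m^*)=-\frac{q\mu}{\delta+(1-\rho)\gamma}.
\]
For large $q$ the barrier is therefore outside the contractive range. It is also nonlinear, because $b'(0)=0$. The bound on $\bar p$ in Step 3 gives the global solvability that \citet{DGLL} observed numerically.
\end{remark}

\subsection{Weights without a Barrier Equilibrium}
\begin{theorem}\label{th:none}
Fix $\mu,\sigma,\delta>0$, $\gamma\ge0$ and $\rho\in(0,1)$. There are positive Lipschitz weights $c$, arbitrarily close to $1$ in the uniform norm, with the following properties.\\
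(a) Some barrier $b$ with $m^*<\infty$ satisfies smooth fit and the HJB inequalities in Proposition \ref{prop:crit}(a), but no barrier equilibrium exists.\\
(b) If $\gamma=0$ and $x\ge m\ge m^*$, the supremum of $J(x,m;D)$ over all strategies is $V(x,m)$, and no strategy attains it. It is attained by a control on a filtered space with a larger filtration.
\end{theorem}
\begin{proof}
(a) Let $g$ and $R$ be as in Part IV of the proof of Theorem \ref{th:main}. For small $\epsilon>0$, put $m_1=b_0-R(\epsilon)$ and $m^*=m_1+\epsilon$. Define the barrier
\[
b=b_0\ \text{ on }[0,m_1],\qquad b(m)=m^*-g(m^*-m)\ \text{ on }[m_1,m^*].
\]
It is continuous at $m_1$. It is not admissible, since admissibility depends only on the barrier near its corner. We now construct a weight for which $b$ satisfies Eq. (\ref{eq:crit}).

On $[0,m_1]$ take $c=1$. This is the case $q=0$ of Eq. (\ref{eq:ode}), so Eq. (\ref{eq:crit}) holds there, and $e_i=\psi_i(b_0)-\psi_i(z)$. On $[m_1,m^*]$, with $z=b(m)-m$ prescribed, solve
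\[
e_i'=p_i+qe_i-z'\psi_ie_i,\qquad q:=-b'\bar p/\bar e .
\]
At the point $z=0$, $e_i=\psi_i(b_0)$, we have $\bar e=\mu$ and $p_i=r_i$. The initial data are within $O(\epsilon)$ of this point, $z=O(\epsilon)$ throughout, and $b'$ is bounded. Hence, for small $\epsilon$, the solution exists on $[m_1,m^*]$, with $p_1,p_2>0$ and with $q$ bounded uniformly in $\epsilon$.

Put $c(m)=\exp(-\int_{m_1}^{m\wedge m^*}q)$ for $m\ge m_1$. Then $c$ is Lipschitz, it is constant on $[m^*,\infty)$, and $\sup|c-1|=O(\epsilon)$. The functions $k_i=cC_i(z)e_i/r_i$ solve Eq. (\ref{eq:k}), and $\bar a'=b'\bar p+q\bar e=0$. So Eq. (\ref{eq:crit}) holds on $[0,m^*]$. By Proposition \ref{prop:crit}(c), $b$ is the only candidate for a barrier equilibrium, and it is not admissible.

(b) Let $\gamma=0$. Letting $t\to\infty$ in Lemma \ref{lem:ito}, we obtain for every strategy $L$
\[
J(x,m;L)=V(x,m)+\E\int_0^\tau e^{-r_1t}\bar\Gamma\,\d t+\E\int_{[0,\tau]}e^{-r_1t}(c-V_x)\diamond\d L_t\le V(x,m).
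\]
The weak solution of Proposition \ref{prop:weak} attains $V$. Paying down to $(m^*-\epsilon',m^*-\epsilon')$ and then reflecting is a strategy by Lemma \ref{lem:det}, and its payoff tends to $V$ as $\epsilon'\downarrow0$. So the supremum is $V$.

Suppose that a strategy $L$ attains $V$. By Proposition \ref{prop:crit}(a), the state lies in $\overline W$ for almost every $t<\tau$, and hence for all $t<\tau$ by right-continuity. Also $\int1_W\diamond\d L=0$. The initial jump therefore ends at the corner. There is no later jump, because it would pass through $W$. Thus $L-L_0$ solves the reflection problem from the corner up to $\tau>0$. By Lemma \ref{lem:det}, it extends to a strong solution, which does not exist.
\end{proof}

\section{Conclusion}\label{sec:concl}
For Brownian motion with drift, reflection at a function of the running minimum with one corner is always weakly well posed. Strong solvability is governed by two sharp slope thresholds, $1$ and $-\ell^*$. The first threshold allows the dividend problem of \citet{DGLL} to be solved, within the class of barrier laws, for all parameters and all nonincreasing Lipschitz weights. The counterexample shows that a solution of the HJB system need not produce an admissible law, or even an optimal strategy under exponential discounting.

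We have not decided the borderline case $\ell=\ell^*$, $L>1$. We have also not treated state-dependent coefficients, barriers depending on the control or on time, or equilibria that are not of barrier type.

\section{Some Auxiliary Proofs}\label{sec:aux}
\subsection{Proofs for Section \ref{sec:model}}\label{app:1}
\begin{proof}[Proof of Lemma \ref{lem:det}]
We use the alternating construction of \citet{LY}. Until $Y$ hits $g(S)$, the control is constant and $Y$ follows $w$. From then until $Y$ returns to $S$, the maximum is constant, and Skorokhod's lemma determines $Y$ as the reflection of $w$ at a fixed level. We repeat these two steps. Each passage between $S$ and $g(S)$ requires an oscillation of $w$ of size at least $\inf_{s\ge S_0}R(s)>0$. By uniform continuity, there are finitely many passages in bounded time. Every step is forced, nonanticipative and Borel.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
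For any solution from the corner, $\tau_u\downarrow0$ as $u\downarrow0$. By Lemma \ref{lem:det}, the pair $(Y_{\tau_u+\cdot},w_{\tau_u+\cdot}-w_{\tau_u})$ has the law of $(Y^u,w)$. Letting $u\downarrow0$ proves uniqueness of the joint law.

For existence, let $0<u<v$ and $R_v=\max_{[0,v]}R$. For $Y^u$, It\^o's formula gives
\[
Z_t^2=t-2\int_0^tZ\,\d w-2\int_0^tR(S)\,\d D .
\]
Also $\E[D_{t\wedge\tau_v}]=\E[Y_{t\wedge\tau_v}]-u\le v$. Hence $\E[\tau_v]\le R_v^2+2vR_v$, uniformly in $u$.

Take independent solutions started from the levels $2^{-n}$, $n\ge0$. For $n\ge1$, stop the $n$th one at the time $\zeta_n$ when it reaches $2^{-n+1}$. The bound above shows that $t_n=\sum_{k>n}\zeta_k$ is finite and tends to $0$. Define $Y$ by starting the $n$th piece at time $t_n$, and put $Y_0=0$. It is continuous at $0$, because $g(S)\le Y\le S$.

The drivers of the pieces $n,n-1,\dots,0$ concatenate to a Brownian motion $w^n$ that drives $Y_{t_n+\cdot}$. For $k>n$, the path $w^n$ consists of the increments of $w^k$ after time $t_n-t_k$. So $w^n$ converges in probability, locally uniformly, to a Brownian motion $w$, and $w^n=w_{t_n+\cdot}-w_{t_n}$. The future increments of $w^n$ are independent of the past of $(Y_{t_n+\cdot},w^n)$, and this property passes to the limit. Thus $D=Y-w$ is a weak solution.

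If a strong solution exists, uniqueness of the joint law makes every solution the same function of its driver, so pathwise uniqueness holds. The converse is the Yamada--Watanabe argument; see \citet{Kurtz}. Two copies of the weak solution that are conditionally independent given $w$ are solutions in their joint filtration. Pathwise uniqueness makes them equal, so $Y$ is an adapted function of $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exc}]
The excursions of a Brownian motion below its maximum, indexed by the level of the maximum, form a Poisson point process in which depths of at least $h$ occur at rate $1/h$; see \citet[Chapters VI and XII]{RY}. After $T$, the process $Y$ is a Brownian motion until the first excursion whose depth reaches $R(s)$. Reflection gives that excursion depth exactly $R(s)$. It ends at a finite stopping time at which $Y=S=s$, and we restart there by the strong Markov property. By Lemma \ref{lem:det}, the restarts do not accumulate. The point process therefore has the deterministic compensator $\d s\,n_s(\d h)$, so it is Poisson.
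\end{proof}

\subsection{Proof of Lemma \ref{lem:ito}}\label{app:2}
By the occupation formula, the semimartingale $X-M$ spends zero time at $0$, and $X$ spends zero time at every level. Apart from countably many times, $\{t:X_t>M_t\}$ is a countable union of intervals on which $M$ is constant. Hence $X_t\ne b(M_t)$ for almost every $t$.

Put $\phi=\partial_xv_i$. Since $v_i(0,0)=0$ and $\frac{\d}{\d m}v_i(m,m)=\phi(m,m)$, we have
\[
v_i(x,m)=\int_0^m\phi(u,u)\,\d u+\int_m^x\phi(y,m)\,\d y .
\]
The function $\phi$ is continuous. On $\{m\le m_0\}$, for any $m_0$, it is bounded and uniformly Lipschitz in $x$. Its $x$-derivative is continuous off the graph of $b$. Extend $\phi$ to the plane by $\phi(x\vee m^+,m^+)$, mollify it, and define $v^n$ by the same formula from the mollified function $\phi^n$.

Then $v^n$ is smooth and $\partial_mv^n(m,m)=0$. The continuous part of $M$ moves only on $\{X=M\}$, so it does not contribute to It\^o's formula for $v^n(X,M)$. At a jump of $L$, the decrease of $v^n$ is exactly the $\diamond$-integral of $\phi^n$.

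Now let $n\to\infty$. We have $\phi^n\to\phi$ and $v^n\to v_i$ locally uniformly. Also $\partial_x\phi^n\to\partial_x\phi$ boundedly at interior points off the graph of $b$, and the state is at such a point for almost every $t<\tau$. It\^o's formula therefore passes to the limit. The stochastic integral has a bounded integrand, so it is a martingale. Multiplying by $e^{-r_it}$ and integrating by parts completes the proof. \qed

\end{document}
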